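# Precision Limits of the Geometric Approach to Fault Detection and Isolation of Two-Dimensional (2D) Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace algorithms of geometric fault detection and isolation (FDI) for the Fornasini–Marchesini model II (FMII) terminate within $n$ steps, where $n$ is the state dimension. We determine how many digits they need. For integer data and $q$ sensors, the worst-case bit length of the subspaces is $2^q$ times that of the data, up to a factor polynomial in $n$. The lower bound requires $q\ge3$ and $n\ge 3q-4$. It is attained by systems with entries in $\{0,\pm1,2\}$ on which the geometric design succeeds in exact arithmetic. On these systems, a sensor error $2^{-2^{q-2}}$ times as large as the fault hides the fault from every geometric residual generator, of any order. A non-geometric filter of order three reconstructs the same fault with noise gain at most three. We also prove that deciding the geometric isolability condition for integer data is polynomial-time equivalent to identity testing for arithmetic circuits.

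**Index Terms.** 2D systems, fault detection and isolation, geometric approach, invariant subspaces, bit complexity, polynomial identity testing.

## I. Introduction

Fault detection and isolation (FDI) calls for residual signals that respond to one fault and ignore the others. For one-dimensional (1D) linear systems, the geometric approach [1] reduces this task to the computation of a few invariant subspaces. Geometric tools for 2D systems, which model discretized hyperbolic equations and repetitive processes, were developed in [2], [3]. Maleki et al. [4] applied such tools to 3D models. Baniamerian, Meskin and Khorasani [5] built an FDI scheme for the FMII model on conditioned invariant and unobservability subspaces.

A second line of work uses polynomial matrices and parity relations [6], [7]. Two merits of the geometric scheme are stressed in [5]: its algorithms stop after a known number of steps, and they use only standard numerical methods. One would like to strengthen these statements to polynomial running time and to filters with moderate gains. This paper shows how far that is possible.

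The closest earlier work that we know on this question is by Ivanyos, Karpinski, Qiao and Santha [8]. Their generalized Wong sequences include the conditioned invariant recursion of [5]. They compute these sequences with polynomially many field operations, and they leave open whether the bit length over the rationals stays polynomial [8, after Proposition 8]. Our results answer that question negatively.

The contributions, all for integer system matrices, are these.

1. The bit length of the invariant subspaces is at most $2^{\min\{q,n/2\}}$ times that of the data, up to a factor polynomial in $n$ (Theorem 1 and Corollary 1).
2. The factor $2^q$ is attained with $n=3q-4$ states. In the same example, every geometric residual generator (Definition 1) has a doubly exponentially small ratio of fault gain to noise gain, while a fixed non-geometric filter works well (Theorem 2).
3. The isolability condition of [5] can be decided in randomized polynomial time. It can be decided in deterministic polynomial time if and only if arithmetic circuit identity testing can (Theorem 3 and Corollary 3).

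Three ingredients are classical. Heights of subspaces are those of Schmidt [9]. Doing arithmetic by sums and intersections of subspaces goes back to von Staudt [10]. Repeated squaring is a familiar source of large numbers, as in Khachiyan's example in semidefinite programming.

Section II fixes the setting, and Section III proves the upper bound. Section IV contains the lower bounds and comparisons with other approaches. Section V concludes, and the Appendix treats higher dimensions.

**Notation.** Subspaces are denoted by script letters, $\|\cdot\|$ is the Euclidean norm or its induced norm, and logarithms are to base 2. The index $d\in\{1,2\}$ denotes a direction. The shifts are $(z_1x)(i,j)=x(i-1,j)$ and $(z_2x)(i,j)=x(i,j-1)$. For a pair of matrices we write $A(z)=z_1A_1+z_2A_2$. The largest subspace of $\mathscr V$ that is invariant under both $A_1$ and $A_2$ is $\langle\mathscr V\,|\,A_{1,2}\rangle$.

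## II. Preliminary Results

### A. FMII Models and Detection Filters

Following [5], consider a system with two scalar faults,
$$x=A(z)x+B(z)u+L_1(z)f_1+L_2(z)f_2,\qquad y=Cx. \tag{1}$$
Here $x(i,j)\in\mathbb R^n$, $y(i,j)\in\mathbb R^q$ with $q\le n$, and $L_k(z)=z_1L_k^1+z_2L_k^2$. The state equation holds for $i+j\ge1$, and the initial states are given on the line $i+j=0$. Put $\mathscr L_k=\mathrm{span}\{L_k^1,L_k^2\}$.

We seek a residual that responds to $f_1$ and rejects $f_2$. A *detection filter of order $o$* is a system
$$\omega=F(z)\omega+K(z)u+E(z)y,\qquad r=M\omega-Hy,\qquad \omega(i,j)\in\mathbb R^o. \tag{2}$$

### B. Invariant Subspaces

A subspace $\mathscr W$ is *conditioned invariant* if $A_d(\mathscr W\cap\ker C)\subseteq\mathscr W$ for both $d$. Equivalently, it has a *friend*, that is, a pair $(D_1,D_2)$ with $(A_d+D_dC)\mathscr W\subseteq\mathscr W$. To construct one, choose a matrix $U$ with columns in $\mathscr W$ such that the columns of $CU$ form a basis of $C\mathscr W$, and solve $D_dCU=-A_dU$.

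The smallest conditioned invariant subspace $\mathscr W^*$ containing $\mathscr L_2$ is the limit of
$$\mathscr W^0=\mathscr L_2,\qquad \mathscr W^{k+1}=\mathscr L_2+A_1(\mathscr W^k\cap\ker C)+A_2(\mathscr W^k\cap\ker C). \tag{3}$$
An *unobservability subspace* is one of the form $\langle\ker HC\,|\,[A+DC]_{1,2}\rangle$. Let $\mathscr S^*$ be the smallest one containing $\mathscr L_2$. The condition for detectability and isolability of $f_1$ in [5, Theorem 4] is
$$\mathscr L_1\not\subseteq\mathscr S^*. \tag{4}$$
The next lemma is the 2D form of a standard 1D fact.

**Lemma 1.** For every friend $(D_1,D_2)$ of $\mathscr W^*$, one has $\mathscr S^*=\langle\mathscr W^*+\ker C\,|\,[A+DC]_{1,2}\rangle$.

*Proof.* Call the right-hand side $\mathscr S_0$. It contains $\mathscr W^*$, and choosing $H$ with $\ker H=C\mathscr W^*$ shows that it is an unobservability subspace.

Let $\mathscr S=\langle\ker H'C\,|\,[A+D'C]_{1,2}\rangle$ contain $\mathscr L_2$. It is conditioned invariant, so $\mathscr W^*\subseteq\mathscr S$, and hence $\mathscr S_0\subseteq\ker H'C$. Any $x\in\mathscr S_0$ can be written as $w+v$ with $w\in\mathscr W^*$ and $v\in\mathscr S_0\cap\ker C$. Then
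$$(A_d+D'_dC)x=(A_d+D'_dC)w+(A_d+D_dC)v\in\mathscr S+\mathscr S_0 .$$
Thus $\mathscr S+\mathscr S_0$ lies in $\ker H'C$ and is invariant under both $A_d+D'_dC$. Maximality of $\mathscr S$ gives $\mathscr S_0\subseteq\mathscr S$. ∎

### C. Geometric Residual Generators

Let $\mathscr S\supseteq\mathscr L_2$ be conditioned invariant, with friend $(D_1,D_2)$. Let $P$ be a surjection with kernel $\mathscr S$, and let $HC\mathscr S=0$. Define $A_d^p$ and $M$ by $A^p_dP=P(A_d+D_dC)$ and $MP=HC$. Then $Px$ obeys the *quotient system*
$$Px=A^p(z)Px+PB(z)u-PD(z)y+PL_1(z)f_1,\qquad Hy=MPx, \tag{5}$$
in which $f_2$ does not appear. The filters of [5] are observers for (5) with $\mathscr S=\mathscr S^*$.

The necessity argument of [5] admits filters (2) of arbitrary order. It uses the subspace $\mathscr N^e_s=\langle\ker C^e\,|\,A^e_{1,2}\rangle$ of the augmented system
$$A^e_d=\begin{bmatrix}A_d&0\\E_dC&F_d\end{bmatrix},\qquad C^e=\begin{bmatrix}-HC&M\end{bmatrix}.$$
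The following definition covers both settings.

**Definition 1.** A residual generator is *geometric* if one of the following holds.

- (G1) It is a filter (2), of any order, with $\mathscr L_2\times\{0\}\subseteq\mathscr N^e_s$.
- (G2) For some quotient system (5), its residual is a function, possibly nonlinear, of the signals $u$, $PD_1y$, $PD_2y$ and $Hy$.

**Lemma 2.** Let $w\in\mathscr W^*$ satisfy $A_1w=A_2w=0$, and let $\phi$ be any scalar signal. Replacing $y$ by $y+\phi\,Cw$ does not change the residual of a geometric generator.

*Proof.* In case (G2) we have $w\in\mathscr S$. Hence $HCw=0$ and $PD_dCw=P(A_d+D_dC)w=0$.

In case (G1) put $\mathscr S=\{x:(x,0)\in\mathscr N^e_s\}$, as in [5, Lemma 6]. This subspace contains $\mathscr L_2$. It is conditioned invariant, because $A^e_d(x,0)=(A_dx,0)$ for $x\in\ker C$. Therefore $(w,0)\in\mathscr N_s^e$. It follows that $HCw=0$ and $(0,E_dCw)=A_d^e(w,0)\in\mathscr N^e_s$.

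The subspace $\mathscr T=\{\omega:(0,\omega)\in\mathscr N^e_s\}$ is invariant under $F_1$ and $F_2$, lies in $\ker M$, and contains both vectors $E_dCw$. The change in the filter state vanishes on the initial line, so it stays in $\mathscr T$ and does not affect $r$. ∎

### D. Heights of Subspaces

From now on $A_d$, $C$ and $L_k^d$ have integer entries, unless stated otherwise. Their magnitude is measured by
$$\alpha=\log\max_{d,k}\{2,\|A_d\|,\|C\|,\|L_k^d\|\}.$$
A rational matrix has *size* at most $\beta$ if it is an integer matrix divided by an integer, and all these integers have modulus at most $2^\beta$.

Let $\mathscr V$ be spanned by rational vectors. Its *height* $h(\mathscr V)$ is the logarithm of the volume of a fundamental cell of the lattice $\mathscr V\cap\mathbb Z^n$, with $h(0)=0$. By the Cauchy–Binet formula, $2^{h(\mathscr V)}$ is the norm of the vector of maximal minors of a lattice basis. Hence $h(\mathscr V)\ge0$, and the reduced echelon basis of $\mathscr V$ has size at most $h(\mathscr V)$.

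Conversely, clearing denominators and applying Hadamard's inequality shows that every rational basis of $\mathscr V$ has total bit length at least
$$h(\mathscr V)-\tfrac n2\log n. \tag{6}$$

**Lemma 3.** The following hold for rational subspaces.

(a) If $\mathscr U\subset\mathscr V$ and $\dim\mathscr V=\dim\mathscr U+1$, then $h(\mathscr V)-h(\mathscr U)$ is the minimum of $\log\mathrm{dist}(v,\mathscr U)$ over integer vectors $v\in\mathscr V\setminus\mathscr U$.

(b) The number $\rho(\mathscr V)=h(\mathscr V)-h(\mathscr V\cap\ker C)+\alpha\dim C\mathscr V$ is nonnegative.

*Proof.* For $\mathscr U\subseteq\mathscr V$, the quotient of the two lattices is torsion free. A basis of $\mathscr U\cap\mathbb Z^n$ therefore extends to a basis of $\mathscr V\cap\mathbb Z^n$ by some vectors $u_1,\dots,u_p$. Let $\bar u_1,\dots,\bar u_p$ be their components orthogonal to $\mathscr U$. These span a parallelepiped of volume $2^{h(\mathscr V)-h(\mathscr U)}$.

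If $p=1$, the distance from $\mathscr U$ of any integer vector of $\mathscr V$ is an integer multiple of $\|\bar u_1\|$. This gives (a).

For (b), take $\mathscr U=\mathscr V\cap\ker C$, so that $p=\dim C\mathscr V$. The vectors $C\bar u_k=Cu_k$ are independent and integer, so they span volume at least 1. The map $C$ multiplies $p$-dimensional volumes by at most $2^{p\alpha}$, and (b) follows. ∎

## III. Bit Length of the Invariant Subspaces

A step of (3) uses the current subspace twice, so a direct estimate lets the height double at every step. The next theorem shows that the number of doublings is limited by the number of sensors. Put $\nu=\min\{q,\lfloor n/2\rfloor\}$.

**Theorem 1.** For integer data, every iterate of (3), and in particular $\mathscr W^*$, satisfies
$$h(\mathscr W^k)\le n(n+4)\,2^{\nu}\alpha .$$

*Proof.* We build the iterates one vector at a time and follow two potential functions.

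*The procedure.* Maintain a subspace $\mathscr W$, initially zero, and write $\mathscr K=\mathscr W\cap\ker C$. Maintain also a first-in first-out queue of weighted integer vectors. It initially holds $L_2^1$ and $L_2^2$, each with weight $\alpha$.

Remove the first vector $g$ from the queue, and let $\gamma$ be its weight. If $g\in\mathscr W$, discard it. Otherwise pass to $\mathscr W'=\mathscr W+\mathrm{span}\{g\}$, with primes marking new values. Exactly one of two cases occurs.

- *Output step:* $\dim C\mathscr W$ grows by one and $\mathscr K'=\mathscr K$.
- *Kernel step:* $\dim\mathscr K$ grows by one and $C\mathscr W'=C\mathscr W$. Put $\delta=h(\mathscr K')-h(\mathscr K)$. By Lemma 3(a), choose an integer vector $v\in\mathscr K'$ with $\mathrm{dist}(v,\mathscr K)=2^\delta$. Append $A_1v$ and $A_2v$ to the queue, each with weight $\max\{\delta,0\}+\alpha$.

At all times the chosen vectors $v$ form a basis of $\mathscr K$. After the first two removals, $\mathscr W=\mathscr W^0$. If $\mathscr W=\mathscr W^k$, then removing the vectors currently in the queue gives $\mathscr W^{k+1}$. So the procedure visits every iterate and ends at $\mathscr W^*$.

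It makes $p=\dim C\mathscr W^*$ output steps and $\kappa=\dim(\mathscr W^*\cap\ker C)$ kernel steps. Since $p\le q$ and $p+\kappa\le n$, we have $\min\{p,\kappa\}\le\nu$.

*The effect of one step.* Let $\eta=h(\mathscr W')-h(\mathscr W)$. We claim that
$$\eta\le\gamma. \tag{7}$$
By Lemma 3(a), it suffices to show that $\mathrm{dist}(g,\mathscr W)\le2^\gamma$. This is clear for the two initial vectors. Otherwise $g=A_dv$ for a chosen vector $v$. Let $\mathscr K_0$ be the span of the vectors chosen before $v$. Their images preceded $g$ in the queue, so $A_d\mathscr K_0\subseteq\mathscr W$. Hence $\mathrm{dist}(g,\mathscr W)\le\|A_d\|\,\mathrm{dist}(v,\mathscr K_0)\le 2^\gamma$, which proves (7).

Write $\rho=\rho(\mathscr W)$, which is nonnegative by Lemma 3(b). An output step gives $\rho'=\rho+\eta+\alpha$. In a kernel step the new vector $v$ lies in $\mathscr W'\setminus\mathscr W$, and $\mathrm{dist}(v,\mathscr W)\le\mathrm{dist}(v,\mathscr K)$. Thus $\eta\le\delta$, and
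$$0\le\rho'=\rho+\eta-\delta\le\rho. \tag{8}$$

*The potentials.* Let $\mu\ge\alpha$ be the largest weight assigned so far. Define
$$\Phi=\rho+\mu,\qquad \Theta=\rho+(\text{sum of the weights in the queue}).$$
Both are initially at most $2\alpha$, and a discard increases neither. By (7), an output step gives
$$\Phi'\le2\Phi+\alpha,\qquad\Theta'\le\Theta+\alpha .$$
In a kernel step $\mu'=\max\{\mu,\delta+\alpha\}$, so (7) and (8) give
$$\Phi'=\max\{\rho'+\mu,\ \rho+\eta+\alpha\}\le\Phi+\alpha .$$
If $\delta<0$, then $\Theta'\le\Theta+2\alpha$ by (8). If $\delta\ge0$, then $\delta\le\rho+\gamma\le\Theta$ by (7) and (8), and therefore
$$\Theta'=\Theta+(\eta-\delta)-\gamma+2(\delta+\alpha)\le2\Theta+2\alpha .$$

Thus $\Phi+2\alpha$ at most doubles in an output step and grows by at most $\alpha$ in a kernel step. The same holds for $\Theta+2\alpha$ with the two kinds of step exchanged. At all times, therefore,
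$$\Phi\le2^p(n+4)\alpha,\qquad\Theta\le2^\kappa(n+4)\alpha .$$
Each step has $\eta\le\gamma\le\min\{\Phi,\Theta\}\le 2^\nu(n+4)\alpha$. Summing over at most $n$ steps proves the bound. ∎

**Corollary 1.** For integer data there is a bound $\beta=(2n)^{O(1)}2^\nu\alpha$ with the following properties.

(a) The matrices $D_d,H,P,A_d^p,M$ of the quotient by $\mathscr S^*$, with $\ker H=C\mathscr S^*$, can be chosen of size at most $\beta$. They can be computed, and (4) decided, in deterministic time polynomial in $\beta$.

(b) Suppose that $f_1$ has a nonzero transfer function to the output of this quotient. Then some geometric generator with finite impulse response is sensitive to $f_1$, and none of its coefficients on $y$ exceeds $2^\beta$ times a nonzero coefficient of its fault response, in modulus.

*Proof.* Gaussian elimination takes polynomial time [11]. Run (3) with reduced echelon bases, whose sizes are controlled by Theorem 1.

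Obtain $D_d$ and $H$ from $\mathscr W^*$ by solving linear equations. By Lemma 1, $C\mathscr S^*=C\mathscr W^*$, and the rows of $P$ can be selected greedily among the rows of $HC$ multiplied by fewer than $n$ factors $A_d+D_dC$. Further linear equations give $A_d^p$ and $M$. By Cramer's rule, each of this fixed number of stages multiplies sizes by at most a polynomial in $n$. This proves (a).

For (b), use the parity relation of (5),
$$r=\det(I-A^p(z))\,Hy-M\,\mathrm{adj}(I-A^p(z))\,P\big(B(z)u-D(z)y\big).$$
It is of type (G2), and it equals $M\,\mathrm{adj}(I-A^p(z))PL_1(z)f_1$ for $i+j\ge n$. The sizes of the coefficients on $y$ and $f_1$ exceed the bound in (a) by at most a polynomial factor. Enlarging $\beta$ gives (b). ∎

## IV. Limits of the Geometric FDI Scheme

### A. Main Results

Fix integers $m\ge1$ and $t\ge2$. We define a system $\Sigma_m(t)$ with $n=3m+2$ states and $q=m+2$ sensors. Its standard basis vectors form the blocks $\{a_0,c_0\}$ and $\{a_s,b_s,c_s\}$ for $1\le s\le m$. For $1\le s\le m$, set
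$$A_1a_{s-1}=a_s,\qquad A_1c_{s-1}=b_s,\qquad A_2a_{s-1}=b_s,\qquad A_2c_{s-1}=-c_s .$$
Both matrices vanish on $b_1,\dots,b_m,a_m,c_m$, and the sensors read the coordinates along these same vectors. Denote the readings along $a_m,b_m,c_m$ by $y_a,y_b,y_c$. Finally, set
$$L_1^1=c_m,\qquad L_2^1=a_0+tc_0,\qquad L_1^2=L_2^2=0,\qquad B_1=B_2=0 .$$
Below, $z_1f_1$ is taken to be zero on the initial line.

**Theorem 2.** The system $\Sigma_m(t)$ has the following properties.

(i) Condition (4) holds. The quotient by $\mathscr S^*$ has a deadbeat Luenberger observer that satisfies the Lyapunov inequality of [5, Lemma 2]. With exact measurements, it gives $r=z_1f_1$ for $i+j>m$.

(ii) $\mathscr S^*=\mathscr W^*$, and $h(\mathscr W^*)\ge(2^{q-1}-1)\log t\ge2^{q-3}\alpha$.

(iii) Take any geometric residual generator, any initial conditions and any signals $f_1,f_2$. If the error $t^{-2^m}z_1f_1$ is added to $y_a$, the residual equals the one obtained with $f_1=0$ and exact measurements.

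(iv) The third-order filter
$$\omega_1=z_1y_c+z_2y_b,\qquad\omega_2=z_2y_a,\qquad\omega_3=z_1\omega_1-z_2\omega_2,\qquad r=\omega_3 \tag{9}$$
satisfies $|r-z_1^3f_1|\le3\varepsilon$ for $i+j\ge3$ whenever all sensor errors are at most $\varepsilon$ in modulus. This holds for all initial conditions and all $f_2$.

*Proof.* Put $t_s=t^{2^s}$ and $w_s=a_s+t_sc_s$, so that $w_0=L_2^1$. For $1\le s\le m$,
$$A_1w_{s-1}=a_s+t_{s-1}b_s,\qquad A_2w_{s-1}=b_s-t_{s-1}c_s,\qquad A_1w_{s-1}-t_{s-1}A_2w_{s-1}=w_s. \tag{10}$$
Let $\mathscr V_0=\mathrm{span}\{w_0\}$ and $\mathscr V_s=\mathrm{span}\{A_1w_{s-1},A_2w_{s-1}\}$. Then $\mathscr V_s\cap\ker C=\mathrm{span}\{w_s\}$ for $s<m$, and $\mathscr V_m\cap\ker C=0$.

By induction, every $\mathscr V_s$ lies in $\mathscr W^*$. Since $C$ acts blockwise, the sum of the $\mathscr V_s$ is conditioned invariant. Therefore
$$\mathscr W^*=\mathscr V_0\oplus\dots\oplus\mathscr V_m .$$
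Within block $s$, the subspace $\mathscr V_s$ is the kernel of the row vector $\lambda_s$, where
$$\lambda_0=t_0a_0^{\mathrm T}-c_0^{\mathrm T},\qquad\lambda_s=t_sa_s^{\mathrm T}-t_{s-1}b_s^{\mathrm T}-c_s^{\mathrm T}\quad(s\ge1).$$

*(i)* Define $D_d$ by $D_dCb_s=t_{s-1}A_dc_s$ and $D_dCa_m=D_dCc_m=0$. Write $\tilde A_d=A_d+D_dC$. Evaluating on basis vectors gives
$$\lambda_0\tilde A_d=0,\qquad\lambda_{s+1}\tilde A_1=t_s\lambda_s,\qquad\lambda_{s+1}\tilde A_2=-\lambda_s\qquad(0\le s<m). \tag{11}$$
Hence $(D_1,D_2)$ is a friend of $\mathscr W^*$. Also $\mathscr W^*+\ker C=\ker\lambda_m$. Lemma 1 and (11) now give $\mathscr S^*=\bigcap_s\ker\lambda_s=\mathscr W^*$. Condition (4) holds because $\lambda_mc_m=-1$.

Let $P$ have rows $\lambda_0,\dots,\lambda_m$, and choose $H$ with $HC=\lambda_m$. By (11), both $A_d^p$ are strictly lower triangular. The observer
$$\omega=A^p(z)\omega-PD(z)y,\qquad r=M\omega-Hy$$
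is therefore deadbeat. For $i+j>m$, the last component of $Px-\omega$ is $-z_1f_1$, so $r=z_1f_1$.

A diagonal change of coordinates makes $\|A_d^p\|<1/2$ for both $d$. The Lyapunov inequality
$$[A_1^p\ \ A_2^p]^{\mathrm T}(R_1+R_2)[A_1^p\ \ A_2^p]<\mathrm{diag}(R_1,R_2)$$
then holds with $R_1=R_2=I$.

*(ii)* Heights add over coordinate blocks, and $h(\mathscr V_0)\ge\log t$. For $s\ge1$, the first two vectors in (10) have maximal minors $1,-t_{s-1},-t_s$. They thus form a lattice basis, and $h(\mathscr V_s)\ge2^s\log t$. Summing over $s$ gives the first inequality. The second follows from $\alpha=\frac12\log(1+t^2)\le2\log t$.

*(iii)* Since $A_dc_m=0$, the fault $f_1$ changes the output by $(z_1f_1)Cc_m$. Together with the sensor error, the change is $t_m^{-1}(z_1f_1)Cw_m$. We have $w_m\in\mathscr W^*$ and $A_dw_m=0$, so Lemma 2 applies.

*(iv)* Let $\xi$ and $\zeta$ be the state coordinates along $a_{m-1}$ and $c_{m-1}$. For $i+j\ge1$, exact measurements satisfy
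$$y_a=z_1\xi,\qquad y_b=z_1\zeta+z_2\xi,\qquad y_c=-z_2\zeta+z_1f_1 .$$
Hence $r=z_1^2y_c+z_1z_2y_b-z_2^2y_a=z_1^3f_1$ for $i+j\ge3$. Each of the three readings contributes an error of at most $\varepsilon$. ∎

Adding inactive states does not change $h(\mathscr W^*)$. Theorems 1 and 2 therefore agree up to a factor $O(n^2)$ whenever $q\ge3$ and $n\ge3q-4$. Table I evaluates part (iii) for $t=2$.

**Table I.** Sensor error that hides a unit fault in $\Sigma_m(2)$ from every geometric generator.

| States | Sensors | Sensor error |
|---|---|---|
| 11 | 5 | $2^{-8}$ |
| 14 | 6 | $2^{-16}$ |
| 20 | 8 | $2^{-64}$ |
| 32 | 12 | $2^{-1024}$ |

Even with perfect sensors, a geometric filter for this example needs exponential order or exponential word length.

**Corollary 2.** Let a filter (2) of order $o\ge1$ be geometric for $\Sigma_m(2)$ and have a nonzero transfer function from $f_1$. Suppose that its matrix entries are integer multiples of $2^{-\ell}$ with modulus at most $2^\ell$, for an integer $\ell\ge0$. Then
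$$2\ell(o+1)+o\log(2o)\ge2^m .$$

*Proof.* Let $R_a$ and $R_c$ be the transfer functions of the filter from $y_a$ and $y_c$. Lemma 2 gives $R_a=-t_mR_c$. The transfer function from $f_1$ is $z_1R_c$, so $R_c\ne0$.

The homogeneous parts of the transfer function from $y$ are $-H$ and $MF(z)^kE(z)$ for $k\ge0$. By the Cayley–Hamilton theorem, $R_c$ has a nonzero coefficient in $-H$ or in a part with $k<o$. Every coefficient of these parts is a sum of at most $(2o)^o$ products of at most $o+1$ matrix entries.

The nonzero coefficient of $R_c$ thus has modulus at least $2^{-\ell(o+1)}$. The corresponding coefficient of $R_a$ has modulus at most $(2o)^o2^{\ell(o+1)}$. The ratio of these moduli is $t_m=2^{2^m}$, which gives the claim. ∎

**Remark 1.** The masking effect needs no exact tuning of the plant. Take $t=2$, and multiply each nonzero entry of $A_1$ and $A_2$ by its own real factor in $[0.9,1.1]$. The elimination in (10) now gives $t_s=\theta_st_{s-1}^2$ with $\theta_s\ge(0.9/1.1)^2>2/3$. Induction yields $\frac23t_m\ge(4/3)^{2^m}$. Lemma 2 does not require integer data, so part (iii) holds with the error $t_m^{-1}z_1f_1$.

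### B. Complexity of the Isolability Condition

One might try to decide (4) without writing down $\mathscr S^*$. We now determine the complexity of that task, using the following published facts.

The problem EquSLP asks whether a straight-line program over $+,-,\times$, started from the constant 1, evaluates to zero. It lies in coRP [12]. It is polynomial-time equivalent to ACIT, which asks whether an arithmetic circuit over $\mathbb Z$ computes the zero polynomial [13]. If ACIT is in P, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic circuits [14].

The class $\mathrm P^{\mathrm{EquSLP}}$ consists of the problems decidable in polynomial time with an oracle for EquSLP.

**Theorem 3.** Deciding (4) for integer data is complete for $\mathrm P^{\mathrm{EquSLP}}$ under polynomial-time many-one reductions. Hardness holds already for Roesser models with entries in $\{0,\pm1\}$.

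*Proof.* *Membership.* Recursion (3) and Lemma 1 decide (4) with polynomially many field operations and zero tests. Represent each rational number by two nodes, a numerator and a denominator, of one growing straight-line program. The oracle answers the zero tests.

*Reduction to circuits.* Consider circuits built from the constant 1, subtraction, multiplication and a zero-test gate, which returns 1 on input zero and 0 otherwise. They simulate addition and Boolean gates.

An oracle computation on a given input can be converted in polynomial time into a Boolean circuit with oracle gates. To replace an oracle gate, first decode its query by a Boolean subcircuit into a program padded to a fixed length $N$. A malformed query is decoded as a program with value 1. The decoder supplies selector bits for the operation and the two operands of each instruction.

Starting from $v_0=1$, each operand of instruction $k$ is a sum of the earlier values $v_0,\dots,v_{k-1}$ multiplied by selector bits. The value $v_k$ is selected in the same way from the sum, difference and product of the operands. A zero test of $v_N$ answers the query. It therefore suffices to reduce to (4) the question whether such a circuit has a nonzero value.

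*Construction of the system.* By inserting copy gates, we may assume that there is one constant gate and that at most two wires leave each gate. Give each zero test two input wires carrying the same value. Send the circuit's value to a final output gate. Label the wires 1 or 2, so that wires leaving the same gate have different labels and the wire into the output gate has label 1.

Encode a number $\sigma$ by the line $[\sigma]=\mathrm{span}\{(1,\sigma)\}\subset\mathbb R^2$. Each gate $g$ receives a block of state coordinates with one plane for each incoming wire. The constant gate receives one plane.

Table II assigns to each gate a subspace $\mathscr W_g$ of its block, a sensor map $C_g$, and a map $\pi_g$ into $\mathbb R^2$. The input values are $\sigma$ and $\tau$, and the block coordinates are $\xi_1,\xi_2,\dots$. The maps depend only on the type of the gate.

**Table II.** Realization of the gates.

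| Gate | $\mathscr W_g$ | $C_g$ | $\pi_g$ |
|---|---|---|---|
| constant | $[1]$ | none | identity |
| copy | $[\sigma]$ | none | identity |
| subtraction | $[\sigma]\oplus[\tau]$ | $\xi_1-\xi_3$ | $(\xi_1,\ \xi_2-\xi_4)$ |
| multiplication | $[\sigma]\oplus[\tau]$ | $\xi_2-\xi_3$ | $(\xi_1,\ \xi_4)$ |
| zero test | $[\sigma]\oplus[\sigma]$ | $\xi_2$ | $(\xi_1+\xi_4,\ \xi_1)$ |
| output | $[\sigma]$ | identity | none |

Let $C$ be block diagonal with blocks $C_g$. If a wire with label $d$ leaves $g$, then $A_d$ acts on the block of $g$ by applying $\pi_g$ and placing the result in the plane of that wire. Otherwise $A_d$ vanishes on the block. Let $L_2^1=(1,1)$ in the constant block, $L_1^1=(1,0)$ in the output block, and $L_1^2=L_2^2=0$.

This system is constructed in polynomial time and has entries in $\{0,\pm1\}$. It is a Roesser model: the constant block and the planes with label 1 are the horizontal states, and the other planes are the vertical states.

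*Correctness.* Put $\mathscr K_g=\mathscr W_g\cap\ker C_g$. We claim that $\pi_g\mathscr K_g$ encodes the value of $g$, for every gate except the output. This is immediate for the constant and copy gates. For the others, a general element of $\mathscr W_g$ is $(a,a\sigma,b,b\tau)$.

- For subtraction the constraint is $b=a$, and the image is $(a,a(\sigma-\tau))$.
- For multiplication the constraint is $b=a\sigma$, and the image is $(a,a\sigma\tau)$.
- For a zero test, $\tau=\sigma$. If $\sigma=0$, the image is $(a,a)$, which encodes 1. Otherwise the constraint forces $a=0$, and the image is $(b\sigma,0)$, which encodes 0.

The claim shows that $\bigoplus_g\mathscr W_g$ is conditioned invariant, and this subspace contains $\mathscr L_2$. For each nonconstant gate, $\mathscr W_g$ is the sum of the lines $A_d\mathscr K_{g'}$ supplied by its incoming wires. Induction along the circuit gives $\mathscr W_g\subseteq\mathscr W^*$. Hence $\mathscr W^*=\bigoplus_g\mathscr W_g$.

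If the circuit has value zero, then $L_1^1\in\mathscr W^*\subseteq\mathscr S^*$. Otherwise $CL_1^1\notin C\mathscr W^*$. In that case $L_1^1\notin\mathscr S^*$, because $\mathscr S^*\subseteq\mathscr W^*+\ker C$ by Lemma 1. So (4) holds exactly when the value is nonzero. ∎

**Corollary 3.** For integer data, (4) is decidable in randomized polynomial time with bounded error. It is decidable in deterministic polynomial time if and only if ACIT is. Such a deterministic algorithm would imply one of the two circuit lower bounds quoted above.

*Proof.* Combine Theorem 3 with the quoted facts and the inclusion $\mathrm P^{\mathrm{coRP}}\subseteq\mathrm{BPP}$. ∎

### C. Comparisons with Other Approaches

*1) The 1D geometric approach.* Suppose that $A_2=0$, and let $L=[L_2^1\ \ L_2^2]$. Then $\mathscr W^k$ is the set of values $x_k$ in solutions of
$$x_0=Lv_0,\qquad x_{s+1}=A_1x_s+Lv_{s+1},\qquad Cx_s=0\qquad(0\le s<k).$$
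This is a single linear system of polynomial size, so $\mathscr W^*$ has polynomial height for every $q$. The growth in Theorem 2 requires the second direction.

*2) Parity relations.* The classical algebraic construction [6], [7] also has polynomial bit length. Put $g_k=C\,\mathrm{adj}(I-A(z))L_k(z)$. These vectors of bivariate polynomials can be computed in polynomial time by interpolation.

A filter with zero transfer function from $f_2$ and nonzero transfer function from $f_1$ can exist only if $g_1$ is not a rational-function multiple of $g_2$. In that case some row $e(z)$ satisfies $eg_2=0$ and $eg_1\ne0$. One can take a coordinate row if $g_2=0$, and otherwise a row formed from two entries of $g_2$. The residual
$$r=\det(I-A(z))\,e\,y-e\,C\,\mathrm{adj}(I-A(z))B(z)u$$
equals $eg_1f_1$ after a finite transient. Isolability in the transfer-function sense is thus decidable in deterministic polynomial time.

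The filter (9) is a parity relation, and its cancellation uses $z_1z_2=z_2z_1$. Condition (G1) instead requires the effect of $f_2$ to vanish separately for every ordered product of $A_1^e$ and $A_2^e$. That stronger requirement forces the squaring in (10).

*3) Generalized Wong sequences.* For a matrix $J$ and a matrix space $\mathcal B$, the second Wong sequence of [8] is $W_0=0$, $W_{k+1}=\mathcal B(J^{-1}W_k)$. Here $\mathcal B(\mathscr V)$ is the span of the images of $\mathscr V$ under the members of $\mathcal B$.

**Corollary 4.** For every $m\ge1$ there are $(3m+2)\times(2m+1)$ matrices $J,G_1,G_2$ with entries in $\{0,\pm1,2\}$ and the following property. Every rational basis of the limit of the second Wong sequence of $J$ and $\mathrm{span}\{G_1,G_2\}$ has bit length at least $2^{m+1}-O(m\log(m+1))$.

*Proof.* In $\Sigma_m(2)$, the space $\ker C$ is a coordinate subspace of dimension $2m$. On $\ker C\oplus\mathbb R$, define
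$$J(x,v)=x,\qquad G_1(x,v)=A_1x+vL_2^1,\qquad G_2(x,v)=A_2x .$$
Then $W_{k+1}=\mathscr W^k$ for all $k$. Apply Theorem 2(ii) and (6). ∎

## V. Conclusions

Finite termination of the 2D geometric algorithms cannot be improved to polynomial bit length. For integer data the worst-case growth factor is $2^q$, up to a polynomial in $n$, once $q\ge3$ and $n\ge3q-4$. In the extremal example, this growth appears as doubly exponential noise amplification in every geometric generator. No choice of subspace, gains or filter order removes it. Deciding the isolability condition is equivalent to arithmetic circuit identity testing, although it takes deterministic polynomial time when $q=O(\log n)$.

These are worst-case results about the geometric method, and the filter (9) shows that the underlying FDI problem may be easy. One constant remains undetermined. For bounded entries and unrestricted $q$, the largest height lies between $2^{n/3}$ and $2^{n/2}$, up to polynomial factors.

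## Appendix: Generalization to Higher Dimensions

Consider an FMII model with any number $N\ge2$ of directions and any number of faults to be rejected. Recursion (3) then has $N$ image terms and more initial vectors. The estimates for $\Phi$ in the proof of Theorem 1 use neither the length of the initial queue nor the number of vectors appended in a kernel step. Hence $h(\mathscr W^k)\le n(n+4)2^q\alpha$ still holds, with $\alpha$ taken over all the data. Setting $A_3=\dots=A_N=0$ in $\Sigma_m(t)$ leaves $\mathscr W^*$ unchanged. The factor $2^q$ is therefore sharp in every dimension $N\ge2$, again for $q\ge3$ and $n\ge3q-4$.
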